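# Quantile Maximization with Finite Memory and Local Experimentation

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker faces a grid of $N^d$ actions. She tries the action with the highest weighted average of remembered payoffs, and she also tries each of its neighbors with probability $\varepsilon$. Every trial lasts long enough to renew her finite memory of the action. Payoffs have positive densities on a common interval, which vary continuously with the action. I show that for $d\ge2$, as the grid becomes fine, her play concentrates on the *global* maximizers of a *quantile* of the assessment. The order of the quantile depends only on $d$ and $\varepsilon$: it is the critical point of a process of Bak–Sneppen type. If she starts by trying every action once, the result holds over every horizon that is long compared with the number of actions. For $d=1$ she finds the maximizers equally fast, but in some problems she abandons them in the long run. After the same start, in every dimension, the maximal quantile separates the safe outside options that she adopts in linear time from those that take exponential time.

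*JEL classification: D81, D83.*

*Keywords: Adaptive learning, local experimentation, quantile maximization, Bak–Sneppen model.*

# 1 Introduction

An agent who sets several prices or design parameters at once has far too many alternatives to keep testing all of them. It is natural for her to use the one that has worked best and to experiment with small variations of it. I ask what such an agent ends up maximizing.

The starting point is the payoff assessment model of Sarin and Vahid (1999), in the form given by Vostroknutov (2007). The decision maker assesses each action by a weighted average of its past payoffs and chooses the best assessed one. Vostroknutov identifies two modes of long run behavior: short memory with rare mistakes leads to the maximin action, and vanishing weights lead to the action with the highest expected payoff. He asks what happens when there are many actions and experiments stay close to the action in use.

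I answer this question for a finite memory that is renewed by each trial, and for positive payoff densities that vary continuously over a $d$-dimensional grid. A different mode of behavior appears. The decision maker maximizes a quantile of the assessment, whose order does not depend on the payoffs or on the weights. Thus the criterion studied by Manski (1988) and Rostek (2010) emerges from a rule that never computes a quantile.

For $d\ge2$ the maximization is global, although the experiments are local (Theorem 2.2). No concavity is needed, and a narrow high peak beats a broad lower one from any initial assessments. For $d=1$ the long run statement is false (Theorem 2.3). The same quantile governs the rate of convergence to a safe maximin action, which jumps from linear to exponential in the number of actions (Theorem 4.1).

The proofs use a connection with statistical physics. When all actions are identical and all neighbors are always tried, the assessments follow the evolution model of Bak and Sneppen (1993). Meester and Znamenski (2003, 2004) developed a representation of its bursts of activity, called avalanches. Hénard (2026) proved that the avalanches have a sharp threshold on $\mathbb Z^d$ and identified the stationary limit. I use these ideas as tools. Since the sites in that theory are identical, it does not address which of them are selected. The contribution here is the selection theory for unequal sites, which rests on Propositions 3.4 and 3.5.

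Risk attitudes created by adaptive sampling are studied by Denrell and March (2001) and, for the $\varepsilon$-greedy rule with a fixed set of actions, by Haupt and Narayanan (2022). In computer science, Jedor, Louëdec and Perchet (2021) bound the regret of greedy choice on large action sets with full sample averages. Boettcher and Percus (1999) use Bak–Sneppen dynamics as the basis of a different optimization heuristic, which they evaluate numerically.

Section 2 presents the model and the quantile result. Section 3 introduces avalanches and derives the result from two estimates. Section 4 treats the rate of convergence to the maximin action, and Section 5 concludes. The longer proofs are in the Appendix.

# 2 The Model with Local Experimentation

The set of actions is $A=\{1,\dots,N\}^d$, and $J=N^d$. Two actions are *neighbors* if they differ by one unit in one coordinate. Action $x$ has *location* $z=x/N\in[0,1]^d$. Each play of it yields an independent payoff in $[0,1]$ with density $w(z,\cdot)$. Throughout the paper, **$w$ is continuous and strictly positive on $[0,1]^d\times[0,1]$** and does not depend on $N$. The decision maker does not know $w$.

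She remembers the last $m$ payoffs of each action. The assessment $\alpha_x$ is their average with fixed nonnegative weights $\lambda_1,\dots,\lambda_m$ that sum to one. A *trial* of an action consists of playing it $m$ times. It therefore replaces the assessment by an independent draw from $F_z$, the distribution function of the weighted average. The density $f(z,b)$ of $F_z$ is jointly continuous, and it is positive for $0<b<1$.

Time is divided into *rounds*. The *leader* of a round is the action with the highest assessment in all of $A$, with ties broken in a fixed order. The decision maker tries the leader. She also tries each of its neighbors, independently with probability $\varepsilon\in(0,1]$. The other assessments do not change.

Apart from locality, this differs from Vostroknutov's finite memory procedure in two ways. Experiments accompany the leader instead of replacing it. Also, a trial renews the whole memory of the action. The latter is automatic when $m=1$. For larger $m$ it makes exact the independence approximation in his Section 4.1.

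The initial assessments are numbers in $(0,1]$. They are called *fresh* if they come from one trial of every action. For $Z\subset[0,1]^d$, let $\pi_t(Z)$ be the expected share of the first $t$ rounds in which the leader is located in $Z$. Every action played in a round is located within $1/N$ of the leader.

## 2.1 The Quantile Result

The order of the quantile is defined by an auxiliary problem that involves neither $w$ nor $\lambda$.

**Definition 2.1** *Run the procedure on $\mathbb Z^d$, with every trial giving an assessment uniform on $[0,1]$. Let the origin lead the first round, let all other initial assessments be zero, and stop after the first round that leaves all assessments below $b$. Denote by $p=p(d,\varepsilon)$ the supremum of those $b$ for which infinitely many actions are tried with positive probability.*

Lemma 3.3 below shows that
$$e^{-32/\varepsilon}\le p\le \frac{2d\varepsilon}{1+2d\varepsilon}.$$
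Put
$$q(z)=F_z^{-1}(p),\qquad q^*=\max_z q(z),\qquad Z^*=\{z:q(z)=q^*\}.$$
The function $q$ is continuous. Say that *play concentrates on $Z^*$* over horizons $t_N$ if $\pi_{t_N}(Z)\to0$ as $N\to\infty$ for every closed set $Z$ disjoint from $Z^*$.

**Theorem 2.2** *Let $d\ge2$. Play concentrates on $Z^*$ in each of the following cases:*

*(a) the initial assessments are fresh and $t_N/J\to\infty$;*

*(b) the initial assessments are arbitrary and $(\log t_N)/N\to\infty$.*

*In particular, $\lim_{N\to\infty}\limsup_{t\to\infty}\pi_t(Z)=0$ for any initial assessments and any closed $Z$ disjoint from $Z^*$.*

**Proof.** See Section 3.1.

The quantile is related to both of the earlier modes. As $\varepsilon\to0$ we have $p\to0$, so only the worst outcomes matter. If instead the weights are small, Chebyshev's inequality shows that $q(z)$ is within
$$\tfrac12\sqrt{\max_j\lambda_j\big/\min\{p,1-p\}}$$
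of the expected payoff at $z$. A long and evenly weighted memory then brings her close to the global maximum of expected payoff.

Away from these limits her behavior can be quite different. With $m=1$ she ignores the size of losses in the worst fraction $p$ of outcomes. She can also seek risk. For $\varepsilon=1$, Theorem 1.3 of Gillett, Meester and Nuyens (2005) says that $1-p$ is at most the critical probability of site percolation on $\mathbb Z^d$. Hence $p\to1$ as $d$ grows.

The restriction on the dimension cannot be dropped.

**Theorem 2.3** *Let $d=1$.*

*(a) If the initial assessments are fresh, $t_N/N\to\infty$ and $(\log t_N)/N\to0$, then play concentrates on $Z^*$.*

*(b) For $m=1$ and every $\varepsilon$ there is a continuous positive $w$ such that $Z^*\subset[0,\frac14)$ and, for any initial assessments,*
$$\lim_{N\to\infty}\limsup_{t\to\infty}\pi_t([0,\tfrac14])=0.$$

**Proof.** See Section 3.1 for (a) and Appendix 6.1 for (b).

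The idea is the following. Fix $b$ and consider the assessments above $b$. Where $q<b$, they die out quickly. Where $q>b$, they reproduce through experiments and can survive for a time exponential in the volume $N^d$. While any of them survives, no action assessed below $b$ can lead, so regions with $q<b$ are starved of attention.

If the best region is lost, a chain of lucky experiments rediscovers it at a cost exponential in the distance, which is of order $N$. Volume beats distance when $d\ge2$. When $d=1$ the two are of the same order, and the comparison can go either way.

# 3 Avalanches

It is convenient to replace an assessment $\alpha$ by its *level* $-\log\alpha$. The leader then has the lowest level. Define
$$\sigma(z,s)=-\log F_z(e^{-s}),\qquad r(z,s)=\partial_s\sigma(z,s),\qquad s_c=-\log p.$$
The rate $r$ is continuous on $[0,1]^d\times[0,\infty)$ and positive for $s>0$. For $s=-\log b$, the differences $\sigma(z,s)-s_c$ and $q(z)-b$ have the same sign.

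For comparisons I need a slightly wider class of processes. A *system* on a finite set $U\subset\mathbb Z^d$ assigns a continuous rate $r_x(\cdot)\ge0$ to each site $x\in U$, and rate zero to all other sites. A trial of $x$ gives a level $Y\in[0,\infty]$ with
$$P(Y>s)=\exp\Big(-\int_0^s r_x(u)\,du\Big).$$
Trials outside $U$ give level $\infty$ and are merely recorded. The decision maker is the system on $A$ with $r_x=r(x/N,\cdot)$. The *standard system* on $U$ has rate one on $U$. The *lattice process* of Definition 2.1 has rate one everywhere.

An *$s$-avalanche from $x\in U$* begins with all levels above $s$ and with $x$ made the leader for one round. It ends as soon as all levels are again above $s$. Its law does not depend on the initial levels. Its *range* $\xi$ is the set of sites tried, which is connected and contains $x$. Its *duration* $T$ is the number of rounds. Write
$$P_s(x,y)=P_x(y\in\xi),\qquad D_x(s)=E_xT.$$
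An $s$-avalanche is an initial segment of an avalanche at any higher level, so these quantities increase with $s$.

From any state of a system, all levels exceed $s$ within $|U|$ rounds if these rounds draw only levels above $s$. The waiting time for this event therefore has exponential tails, uniformly in the state and locally uniformly in $s$.

The first tool is the graphical representation of Meester and Znamenski (2003), adapted to unequal rates.

**Lemma 3.1** *Give each site $y$ an independent Poisson clock with intensity $r_y(u)\,du$. Attach to each ring $(y,u)$ an independent $u$-avalanche from $y$. Start with one round led by $x$, and go through the rings in increasing order of level. Whenever the ringing site belongs to the current range, append the attached avalanche. The result at level $s$ has the law of an $s$-avalanche from $x$.*

*If one starts instead with range $U$ and no rounds, one obtains the rounds played from fresh levels until all levels exceed $s$.*

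**Proof.** See Appendix 6.2.

Let $g_x(s)$ be the expected number of rounds of an $s$-avalanche from $x$ that are led from a given set of sites. The duration $D_x$ is a special case. For $h>0$ let $M_x(s)=E_x[1-e^{-hT}]$. Taking expectations of the jumps in Lemma 3.1 gives
$$g_x'(s)=\sum_yP_s(x,y)\,r_y(s)\,g_y(s),\tag{1}$$
$$\frac{d}{ds}E_xT^2=E_x\sum_{y\in\xi}r_y(s)\big(2TD_y(s)+E_yT^2\big),\tag{2}$$
$$M_x'(s)=E_x\Big[e^{-hT}\sum_{y\in\xi}r_y(s)M_y(s)\Big].\tag{3}$$

**Lemma 3.2** *Raising the rates makes the range of an $s$-avalanche stochastically larger with respect to inclusion. If a system on $A$ has $\int_0^s\min_{x\in A}r_x(u)\,du\ge a>0$, then*
$$P_s(x,y)\ge\big(\varepsilon(1-e^{-a})e^{-2da}\big)^{dN}\qquad\text{for all }x,y\in A.\tag{4}$$

**Proof.** See Appendix 6.2.

Let $\theta(s)$ be the probability that an $s$-avalanche of the lattice process has infinite range. By definition, $\theta(s)>0$ for $s>s_c$.

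**Lemma 3.3** *We have $e^{-32/\varepsilon}\le p\le2d\varepsilon/(1+2d\varepsilon)$. For each $s<s_c$, the moments $E_x|\xi|$ and $E_xT^2$ of the $s$-avalanche in the standard system on $U$ are bounded uniformly in $U$ and $x\in U$.*

**Proof.** See Appendix 6.2.

The substance of Lemma 3.3 is the sharpness of the threshold, which for $\varepsilon=1$ is due to Hénard (2026). I include a proof because all $\varepsilon$ are needed here.

## 3.1 Long Run Behavior

Return to the decision maker. Call a round an *$s$-start* if its leader has level above $s$. The $s$-starts divide time into an initial stretch and a sequence of $s$-avalanches. Let $\nu_t(s)$ be the expected share of $s$-starts among the first $t$ rounds. Below, $c$ and $C$ denote positive constants that do not depend on $N$, $t$ or the initial assessments. They may change from line to line.

The first estimate says that a region below the threshold gets attention only in proportion to the number of starts. It requires nothing of the other regions, where avalanches may be extremely long.

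**Proposition 3.4** *Let $Z$ be closed, with $\sigma(z,s)<s_c$ on $Z$. There is $C$ such that, uniformly in the initial assessments,*
$$\pi_t(Z)\le C\nu_t(s)+o(1)\qquad\text{as }N\to\infty\text{ and }t/J\to\infty.$$

**Proof.** See Appendix 6.1.

The second estimate says that one location above the threshold is enough to produce very long avalanches.

**Proposition 3.5** *Suppose that $\sigma(z,s)>s_c$ for some $z$. There are $c,C>0$ such that for large $N$:*

*(i) $\nu_t(s)\le e^{CN}(t^{-1}+e^{-cJ})$ for all $t$ and all initial assessments;*

*(ii) with fresh initial assessments, the probability of an $s$-start in the first $e^{cJ}$ rounds is at most $e^{-cJ}$.*

**Proof.** See Appendix 6.1.

**Proof of Theorems 2.2 and 2.3(a).** Let $Z$ be closed and disjoint from $Z^*$. Choose $b$ with $\max_Zq<b<q^*$, and put $s=-\log b$. Both propositions apply at this level, so it is enough to show that $\nu_{t_N}(s)\to0$.

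In Theorem 2.2(b) this follows from (i), because $N=o(J)$. In Theorem 2.2(a), part (ii) gives $\nu_t(s)\le e^{-cJ}$ when $t\le e^{cJ}$, and part (i) gives $\nu_t(s)\le2e^{CN-cJ}$ otherwise. In Theorem 2.3(a) we eventually have $t_N\le e^{cJ}$, so (ii) suffices. ■

# 4 Rate of Convergence

Add a safe action that pays $b\in(0,1)$, is assessed at $b$, and has no neighbors. It is the unique maximin action. The decision maker adopts it in the first round $\tau_b$ in which all assessments in $A$ are below $b$, and she keeps it forever. Since $\tau_b$ is finite almost surely, the maximin result holds for every fixed $N$.

Vostroknutov (2007, Section 4.1) estimates the minimal time of convergence by a sum of the form $\sum_x1/F_{x/N}(b)$, which is of order $J$. With local experimentation, whether this order is attained is decided by the maximal quantile.

**Theorem 4.1** *Let $d\ge1$ and $b\ne q^*$. There are $c,C>0$ such that for large $N$:*

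*(a) if $b>q^*$, then $E\tau_b\le CJ$ for any initial assessments;*

*(b) if $b<q^*$ and the initial assessments are fresh, then $P(\tau_b\le e^{cJ})\le e^{-cJ}$.*

**Proof.** Put $s=-\log b$. Then $\tau_b$ is the first $s$-start of the process without the safe action. Part (b) is Proposition 3.5(ii).

For (a), apply Proposition 3.4 to $Z=[0,1]^d$. Since $\nu_t(s)\le P(\tau_b\le t)$, we get
$$1\le C\,P(\tau_b\le t)+o(1)$$
as $N\to\infty$ and $t/J\to\infty$, uniformly in the initial assessments. Hence there is an integer $K$ such that $P(\tau_b\le KJ)\ge1/(2C)$ from every state, for all large $N$. The Markov property gives $E\tau_b\le2CKJ$. ■

Thus, after a fresh start and over horizons between linear and exponential, $q^*$ acts as her certainty equivalent for the whole set of risky actions.

# 5 Conclusion

On a fine grid with continuous positive payoff densities, a greedy decision maker who experiments locally behaves as a quantile maximizer. Her memory determines the distribution whose quantile she maximizes. Her rate of experimentation and the dimension of the grid determine its order. With at least two choice variables she finds the global optimum and stays near it. With one variable she may find it and later lose it.

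Two features of the model are used throughout the proofs: a trial renews the whole memory of an action, and the leader is tried in every round. I have not proved the results for a window of $m\ge2$ payoffs that moves one payoff at a time, or for mistakes that replace the leader. It also remains open to describe the long run choice in a general one-dimensional problem.

# 6 Appendix

## 6.1 Proofs

**Proof of Proposition 3.4.** Write $\bar s$ for the level in the statement. Choose a continuous $\varphi:[0,1]^d\to[0,1]$ that equals one on $Z$ and satisfies
$$\bar\sigma:=\max_{z\in\operatorname{supp}\varphi}\sigma(z,\bar s)<s_c.$$
Write $\varphi(x)$ for $\varphi(x/N)$. Sums over sites run over $A$, and tildes refer to the standard system on $A$. For $u\le\bar s$ put
$$\sigma_x(u)=\min\{\sigma(x/N,u),\bar\sigma\},\qquad \psi_u(x)=\varphi(x)\tilde D_x(\sigma_x(u)).$$
By Lemma 3.3 and (1), the functions $\tilde D_x$ are bounded and Lipschitz on $[0,\bar\sigma]$, uniformly in $x$ and $N$. We have $\psi_0=\varphi$, $\psi_u\le C\varphi$, and
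$$\partial_u\psi_u(x)=\varphi(x)r_x(u)\sum_y\tilde P_{\sigma_x(u)}(x,y)\,\tilde D_y(\sigma_x(u)).\tag{5}$$

Let $x_n$ be the leader of round $n$, and $\ell_n$ its level before the trial. Define
$$\mu_u(x)=\frac1t\sum_{n\le t}P(x_n=x,\ \ell_n>u),\qquad \Phi=\frac1tE\sum_{n\le t}\varphi(x_n),$$
$$\mathcal E(u)=\Phi-\sum_x\mu_u(x)\psi_u(x).$$
The quantity $\mathcal E(u)$ is the attention to the region that is not explained by standard avalanches started there. Since $\pi_t(Z)\le\Phi\le\mathcal E(\bar s)+C\nu_t(\bar s)$, it suffices to prove that $\mathcal E(\bar s)\le o(1)$.

*Step 1. An identity.* For every round and every $s\le\bar s$,
$$\varphi(x_n)-\psi_s(x_n)1_{\{\ell_n>s\}}=\psi_{\ell_n}(x_n)1_{\{\ell_n\le s\}}-\int_0^s\partial_u\psi_u(x_n)1_{\{\ell_n>u\}}\,du.$$
Averaging gives
$$\mathcal E(s)=\frac1tE\sum_{n\le t}\psi_{\ell_n}(x_n)1_{\{\ell_n\le s\}}-\int_0^s\sum_x\mu_u(x)\,\partial_u\psi_u(x)\,du.\tag{6}$$

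*Step 2. Counting leaders.* The leader is always tried, so each initial level and each draw serves as a leader's level at most once. The initial levels contribute at most $CJ/t$ to the first term of (6).

For the draws I use a variant of the locking thresholds of Meester and Znamenski. Sample in advance the experiments and draws for every round and site. Fix $n\le t$ and $y\in A$. Let $G$ be the event that $y$ is tried in round $n$, and let $Y$ be the corresponding draw.

Consider the modified trajectory in which $Y$ is replaced by $\infty$. Let $H$ be its highest leader level from round $n+1$ up to and including the next round in which $y$ is tried, or up to round $t$ if that comes first. Put $H=0$ if $n=t$. Then $Y$ is independent of $(G,H)$. In the true trajectory, $Y$ can serve as a leader's level by round $t$ only if $Y\le H$. Since $Y$ has density $r_y(u)P(Y>u)$, its expected contribution to the sum in (6) is at most
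$$\int_0^s\psi_u(y)\,r_y(u)\,P(G,\ Y>u,\ H>u)\,du.$$

Call the initial stretch and the subsequent $u$-avalanches *$u$-epochs*. On the event inside the integral, the two trajectories have the same leaders until the first round after $n$ whose modified leader has level above $u$. That round is a $u$-start of the true trajectory, and $y$ has not been tried in between. So round $n$ contains the last trial of $y$ in its $u$-epoch. Summing over $n$ and $y$, the first term of (6) is at most
$$\frac{CJ}t+\int_0^s\mathcal R(u)\,du,\qquad \mathcal R(u)=\frac1tE\sum_{u\text{-epochs}}\ \sum_{\substack{y\text{ tried in the epoch}\\ \text{by round }t}}r_y(u)\psi_u(y).\tag{7}$$

*Step 3. Early and late rounds.* Fix an integer $k$. Call a round *early* if it is one of the first $k$ rounds of a $u$-avalanche, and *late* otherwise. In this step $C$ does not depend on $k$. For fixed $k$, all $o(1)$ terms are uniform in $x$, in $u\le\bar s$ and in the initial assessments.

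The first $k$ rounds of an avalanche from $x$ use at most $(2d+1)k$ draws, all within distance $k$ of $x$. The density $f$ is uniformly continuous. Hence the law of their leaders and tried sites is within $o(1)$, in total variation, of the law obtained when every action has distribution $F_{x/N}$. After the increasing change of levels $\sigma(x/N,\cdot)$, the latter is the standard system on $A$. Moreover, for $y\in A$ within distance $k$ of $x$,
$$r_y(u)\psi_u(y)=\varphi(x)r_x(u)\tilde D_y(\sigma_x(u))+o(1),$$
and $\sigma_x(u)=\sigma(x/N,u)$ whenever $\varphi(x)>0$.

By the Markov property at the $u$-starts and by (5), the sites tried in early rounds contribute at most $\sum_x\mu_u(x)\partial_u\psi_u(x)+o(1)$ to $\mathcal R(u)$. The sites tried in a late round $n$ have total weight at most $C\varphi(x_n)+o(1)$. Thus
$$\mathcal R(u)\le\sum_x\mu_u(x)\,\partial_u\psi_u(x)+C\Phi_{\rm late}+o(1),\tag{8}$$
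where $\Phi_{\rm late}$ is the part of $\Phi$ due to late rounds.

The same comparison shows that the part of $\Phi$ due to early rounds is at least
$$\sum_x\mu_u(x)\varphi(x)\tilde E_x[\min\{T,k\}]-\frac kt-o(1).$$
Here the avalanche from $x$ is taken at level $\sigma_x(u)$, and $k/t$ accounts for the avalanche in progress at round $t$. By Lemma 3.3, $\tilde E_x(T-k)^+\le\tilde E_xT^2/k\le C/k$. Therefore
$$\Phi_{\rm late}\le\mathcal E(u)+C/k+o(1).\tag{9}$$

Combining (6)–(9) gives
$$\mathcal E(s)\le C\int_0^s\mathcal E(u)^+\,du+C/k+o(1),\qquad s\le\bar s.$$
By Gronwall's inequality, $\mathcal E(\bar s)\le C/k+o(1)$. Since $k$ is arbitrary, the proof is complete. ■

**Proof of Proposition 3.5.** By continuity there are a nondegenerate closed cube $Q\subset(0,1)^d$ and a level $s_0<s$ such that
$$\sigma_0:=\int_0^{s_0}\min_{z\in Q}r(z,u)\,du>s_c.$$
Put $\delta=(s-s_0)/(d+2)$ and $s_j=s_0+j\delta$. Let $\rho>0$ be the minimum of $r$ on $[0,1]^d\times[s_0,s]$.

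Let $n=\lfloor\eta N\rfloor$, and let $\Lambda_j$ be the lattice box of sup-norm radius $jn$ around a site nearest to the center of $NQ$. Choose $\eta>0$ so small that $\Lambda_{3d}\subset NQ$ for large $N$.

Let $B$ be the range of a $\sigma_0$-avalanche from the origin in the standard system on $\{|y|_\infty<n\}$. It is a connected subset of $[-n,n]^d$, and its law is invariant under permutations and sign changes of coordinates. The avalanche agrees with that of the lattice process until a site with $|y|_\infty=n$ is tried. So $B$ contains such a site with probability at least $\theta=\theta(\sigma_0)>0$. By Lemma 3.2 and a change of levels, for each $x\in\Lambda_{3d-1}$ the range of the decision maker's $s_0$-avalanche from $x$ stochastically contains $x+B$.

*Step 1. Sums of ranges have large volume.* Let $B_1,\dots,B_d$ be independent copies of $B$, and let $\Sigma_j=B_1+\dots+B_j$ be the sumset. I claim that
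$$E|\Sigma_d|\ge cn^d.\tag{10}$$
Choose $v_i$ uniformly among the points of $B_i$ with sup-norm $n$, and put $v_i=0$ if there is none. Join $0$ to $v_i$ by a path $\gamma_i:[0,1]\to\mathbb R^d$ along lattice edges between points of $B_i$. Extend it to $\mathbb R$ by $\gamma_i(a+1)=\gamma_i(a)+v_i$.

Suppose that $V=\det(v_1,\dots,v_d)\ne0$. The map $(a_1,\dots,a_d)\mapsto\sum_i\gamma_i(a_i)$ differs from an invertible linear map by a bounded continuous function. By Brouwer's theorem it is onto $\mathbb R^d$. So the translates of the image of $[0,1]^d$ by the lattice generated by the $v_i$ cover $\mathbb R^d$, and this image has volume at least $|V|$. Each of its points is within sup-distance $d/2$ of $\Sigma_d$. Hence $|\Sigma_d|\ge d^{-d}|V|$.

By symmetry, $E[v_1v_1^\top]$ is a multiple of the identity, with factor at least $\theta n^2/d$. Expanding the determinant and using independence gives
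$$EV^2=d!\det E[v_1v_1^\top]\ge cn^{2d}.$$
Since $|V|\le(\sqrt d\,n)^d$, we get $E|V|\ge cn^d$. This proves (10).

*Step 2. Many sites are reached with probability bounded below.* For $j=1,\dots,d$ I claim that
$$P_{s_{j-1}}(x,x+y)\ge c\,P(y\in\Sigma_j)\qquad\text{for all }x\in\Lambda_{3d-j},\ y\in\mathbb Z^d.\tag{11}$$
The case $j=1$ was noted above. Assume (11) for some $j<d$, and let $x\in\Lambda_{3d-j-1}$. Use Lemma 3.1, coupled so that the range at level $s_{j-1}$ contains $x+B\subset\Lambda_{3d-j}$.

Given $B$, count the rings in $(x+B)\times(s_{j-1},s_j]$ whose attached avalanche covers $x+y$. This number is Poisson, with mean at least
$$c\rho\delta\sum_{v\in B}P(y-v\in\Sigma_j)\ge c\rho\delta\,P(y\in B+\Sigma_j\mid B),$$
where $\Sigma_j$ is independent of $B$. Use $1-e^{-ca}\ge(1-e^{-c})a$ for $a\in[0,1]$ and take expectations. This gives (11) for $j+1$.

The function $y\mapsto P(y\in\Sigma_d)$ is even, is at most one, and vanishes outside $[-dn,dn]^d$. By (10) it exceeds a positive constant on a positive fraction of this box. Hence there are a constant $\beta>0$ and a set $\Gamma=-\Gamma\subset[-dn,dn]^d$ with $|\Gamma|\ge cJ$ such that
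$$P_{s_{d-1}}(x,x+y)\ge2\beta\qquad\text{for all }x\in\Lambda_{2d},\ y\in\Gamma.\tag{12}$$

*Step 3. One site launches very long avalanches.* Take $h\le1$ in the definition of $M_x$, so that $h/2\le M_x\le1$. Suppose that $M_x(s_d)\le\beta$ for every $x\in\Lambda_d$. For such $x$, for $u\in[s_{d-1},s_d]$ and for $y-x\in\Gamma$,
$$E_x[e^{-hT};\,y\in\xi]\ge P_u(x,y)-M_x(u)\ge\beta.$$
Then (3) gives
$$\frac d{du}\sum_{x\in\Lambda_d}\log M_x\ \ge\ \beta\rho\sum_{\substack{x,y\in\Lambda_d\\y-x\in\Gamma}}\frac{M_y}{M_x}\ \ge\ \beta\rho\,2^{-d}|\Gamma|\,|\Lambda_d|.$$
For the last inequality, pair $(x,y)$ with $(y,x)$ and use $a+a^{-1}\ge2$. Each difference in $\Gamma$ occurs for at least $2^{-d}|\Lambda_d|$ pairs.

Integration yields $\log(2/h)\ge c_1J$, for a constant $c_1>0$ that does not depend on $h$. This is false for $h=e^{-c_1J/2}$ and large $N$. For that $h$, therefore, some $x_0\in\Lambda_d$ has $M_{x_0}(s_d)>\beta$.

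Put $T_0=\beta/(2h)$, and call an avalanche *long* if $T>T_0$. Since $M_{x_0}\le hT_0+P_{x_0}(T>T_0)$, an $s_d$-avalanche from $x_0$ is long with probability at least $\beta/2$.

*Step 4. Conclusion.* By Lemma 3.1, an $s_{d+1}$-avalanche from $x$ is long with probability at least
$$P_{s_d}(x,x_0)\big(1-e^{-\rho\delta\beta/2}\big).$$
By (4) this is at least $e^{-CN}$ for every $x\in A$. By (12) it is at least a positive constant for $x\in x_0+\Gamma$.

Thus each $s$-start begins a long avalanche with conditional probability at least $e^{-CN}$. At most $1+t/T_0$ long avalanches begin in the first $t$ rounds. So $t\nu_t(s)e^{-CN}\le1+t/T_0$, which is (i).

For (ii) use the last part of Lemma 3.1. The number of rings in $(x_0+\Gamma)\times(s_{d+1},s]$ with a long attached avalanche is Poisson, with mean at least $cJ$. One such ring postpones the first $s$-start beyond round $T_0$. ■

**Proof of Theorem 2.3(b).** The example has the best location at the left end and a deep valley in the middle. On the right is a plateau whose payoffs are mediocre but very rarely poor.

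Let $L=s_c+1$. A large $K\ge L$ and then a small $\eta>0$ will be chosen below. Take a continuous, strictly positive rate $r$ with these properties:

1. $r\le K$ everywhere; $r(z,s)\le L$ if $z\le\frac12$ or $s\ge5$; and $r(z,s)=1$ if $s\ge6$.
2. $r(0,s)=L$ for $s\le1$, and $\sigma(z,1)<s_c$ for $z\ge\frac14$.
3. $\sigma(z,5)\le\eta$ for $\frac14\le z\le\frac12$.
4. $r(z,s)=K$ for $z\ge\frac34$ and $2\le s\le4$.

Here $\sigma(z,s)=\int_0^sr(z,u)\,du$. To construct $r$, choose one function of $s$ at $z=0$, one on $[\frac14,\frac12]$ and one on $[\frac34,1]$, and interpolate linearly in $z$. The corresponding density $w(z,e^{-s})=r(z,s)e^{s-\sigma(z,s)}$ is constant in $s$ for $s\ge6$. So it extends to a continuous positive function on $[0,1]^2$. By property 2, $q(0)>e^{-1}>q(z)$ for all $z\ge\frac14$. Hence $Z^*\subset[0,\frac14)$.

Let $g_x(s)$ be the expected number of rounds of an $s$-avalanche from $x$ that are led from locations in $[0,\frac14]$. Divide time by the $8$-starts. For fixed $N$, the initial stretch and the overshoot beyond round $t$ have bounded expected lengths. Therefore
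$$\limsup_{t\to\infty}\pi_t([0,\tfrac14])\le\frac{\max_xg_x(8)}{\min_xD_x(8)}.\tag{13}$$

*The denominator.* Put $n=\lfloor N/13\rfloor$ and $\theta=\theta(L)>0$. Let $I$ consist of $n$ consecutive sites centered as close as possible to $7N/8$. For $x\in I$ and large $N$, the interval $[x-n,x+n]$ lies in the plateau $[3N/4,N]$.

The minimum of the rates on the plateau has integral at least $L$ by level 3. As in the previous proof, a $3$-avalanche from $x$ stochastically contains an interval with symmetric law that reaches distance $n$ with probability at least $\theta$. So $P_3(x,y)\ge\theta/2$ for all $x,y\in I$.

By (1), $\sum_{x\in I}D_x$ grows at relative rate at least $K\theta n/2$ on $[3,4]$. Hence some $y\in I$ has $D_y(4)\ge e^{K\theta n/2}$. By (4) with $a=1$, we have $P_7(x,y)\ge c_0^N$ for all $x$, where $c_0$ depends only on $\varepsilon$. Integrating (1) over $[7,8]$ gives
$$\min_xD_x(8)\ge c_0^N\,e^{K\theta n/2}.\tag{14}$$

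*The numerator.* By (2), $\max_xE_xT^2$ grows at relative rate at most $3KN$. So at level 5,
$$E_xT\le E_xT^2\le e^{15KN}.$$

Consider a $5$-avalanche from $x>N/2$. The *parent* of any round other than the first is the round in which its leader's level was drawn. The leaders of parent and child are equal or adjacent. Thus a line of descent that reaches $[0,N/4]$ contains at least $N/4-1$ consecutive members led from the valley $(N/4,N/2]$.

Let $X_j$ count the rounds that end a line of $j$ consecutive such members, and put $X_0=T$. Whether a round is counted is determined before its draws. A round makes at most three draws, and a draw in the valley has level at most 5 with probability at most $\eta$. Hence $EX_{j+1}\le3\eta\,EX_j$. For $3\eta<1$, the Cauchy–Schwarz inequality now gives
$$g_x(5)^2\le E_xT^2\cdot E_xT\cdot(3\eta)^{N/4-1}\le e^{30KN}(3\eta)^{N/4-1}.$$
Given $K$, choose $\eta$ so that this is at most one for large $N$.

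For levels up to 5, the sites $y>N/2$ then contribute at most $KN$ to the right side of (1). All other rates that appear there, at any level, are at most $L$. So $\bar g=\max_xg_x$ satisfies
$$\bar g(s)\le1+\int_0^s\big(LN\bar g(u)+KN\big)\,du,$$
and $\bar g(8)\le(1+K/L)e^{8LN}$.

The constants $L$, $c_0$ and $\theta$ do not depend on $K$ or $\eta$. By (14), the ratio in (13) tends to zero once $K$ is large enough. ■

## 6.2 Basic properties of avalanches

**Proof of Lemma 3.1.** Generate each draw of a $u$-avalanche in two stages. First reveal whether it is at most $u$, and its value if so. A value above $u$ need not be revealed until the avalanche ends. Hence, given the history of the avalanche, the final levels in its range are independent, and each has the law of a new draw conditioned to exceed $u$.

After the first round, the levels in the range are independent with hazard rates $r_y$. The lowest one and its site are therefore distributed as the first ring $(y,u)$ in the range. Given this ring, the other levels in the range are independent draws conditioned to exceed $u$.

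If $u>s$, the $s$-avalanche is over. Otherwise the next rounds form a $u$-avalanche from $y$, independent of those other levels. When it ends, all levels in the enlarged range are again independent draws conditioned to exceed $u$. Their minimum is thus distributed as the next ring in that range. The argument repeats, and it stops after finitely many steps because $T<\infty$.

For fresh levels the same induction starts from range $U$. ■

**Proof of Lemma 3.2.** Let $\hat r\le r$ be two families of rates on $U$, with ranges $\hat\xi$ and $\xi$. For each $x\in U$, take the smallest probability of $\hat\xi\not\subset\xi$ over all couplings of the two $s$-avalanches from $x$. Let $\kappa(s)$ be the maximum of these probabilities. The ranges take finitely many values, so optimal couplings exist and can be chosen measurably in $s$.

Use Lemma 3.1 with the same first round in both systems, and obtain the clocks of $\hat r$ by thinning those of $r$. At each common ring, couple the attached ranges optimally. Inclusion holds at level $s$ unless it fails for some attached pair. Hence
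$$\kappa(s)\le\int_0^s\sum_{y\in U}\hat r_y(u)\,\kappa(u)\,du,$$
and Gronwall's inequality gives $\kappa=0$.

For (4), lower the rates on $A$ to a common function whose integral over $[0,s]$ is $a$. Fix a path in $A$ from $x$ to $y$ with at most $dN$ steps. In each round, require that the next site of the path is tried and draws a level at most $s$, while all other draws exceed $s$. This has probability at least $\varepsilon(1-e^{-a})e^{-2da}$ per round, and it moves the leader along the path. ■

**Proof of Lemma 3.3.** In the lattice process, a round produces on average $(1+2d\varepsilon)(1-e^{-s})$ draws of level at most $s$. Each of them leads at most once. If this mean is below one, the avalanche is finite by comparison with a branching process. This gives the upper bound on $p$.

For the rest I use a differential inequality of the kind introduced for percolation by Aizenman and Barsky (1987). Let $\xi,\xi'$ be independent ranges of lattice $s$-avalanches from the origin, with sizes $S,S'$. Put
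$$R(s)=ES,\qquad W(s,h)=E[1-e^{-hS}],\qquad \Delta_y=|(y+\xi')\setminus\xi|.$$
Then for $h>0$,
$$\partial_sW=E\Big[1_{\{S<\infty\}}\,e^{-hS}\sum_{y\in\xi}\big(1-e^{-h\Delta_y}\big)\Big].\tag{15}$$
To see this, apply Lemma 3.1 to standard systems on growing boxes and pass to the limit in the integrated equation. The probability of each fixed finite range is eventually equal to its lattice value. Ranges $\xi$ with more than $k$ sites contribute at most $\sup_{j>k}je^{-hj}$, which tends to zero. The same truncation shows that $W$ is continuously differentiable for $h>0$.

Suppose that $S\le S'<\infty$ and $S'\ge2$. Order $\mathbb Z^d$ lexicographically, reversing the order if necessary, so that $\xi'$ has $k\ge(S'-1)/2\ge S'/4$ positive elements. The $i$-th largest point $y$ of $\xi$ has $\Delta_y\ge k-i+1$. Sum this over $i\le\min\{S,k+1\}$, which gives at least $S/2$ terms with average at least $k/2$. Thus $\sum_y\Delta_y\ge SS'/16$. Since $\Delta_y\le S'$, concavity yields
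$$\sum_{y\in\xi}\big(1-e^{-h\Delta_y}\big)\ge\frac S{16}\big(1-e^{-hS'}\big).$$
This also holds when $S<S'=\infty$.

Let $\omega(S,S')=Se^{-hS}(1-e^{-hS'})$, with value zero if $S=\infty$. The function $j/(e^{hj}-1)$ decreases in $j$, so $\omega(S,S')\ge\omega(S',S)$ when $S\le S'$. By (15) and the exchangeability of $S$ and $S'$,
$$\partial_sW\ge\frac1{32}E[\omega(S,S');\,S'\ge2]\ge\frac\varepsilon{32}\,W\,\partial_hW.$$
The last step uses $P(S'\ge2)\ge\varepsilon$ and the monotonicity of $1-e^{-hS'}$ in $S'$.

Fix $s_0\ge0$ and $h_0>0$. Put $W_0=W(s_0,h_0)$ and $h(s)=h_0-\varepsilon W_0(s-s_0)/32$. Along this line,
$$\frac d{ds}(W-W_0)\ge\frac\varepsilon{32}\,\partial_hW\,(W-W_0).$$
So $W\ge W_0$ as long as $h(s)>0$. Letting $h(s)\downarrow0$, and using that $W$ increases in $s$, we obtain
$$\theta\big(s_0+32h_0/(\varepsilon W_0)\big)\ge W_0>0.$$
As $h_0\downarrow0$, the ratio $W_0/h_0$ tends to $R(s_0)\in[1,\infty]$. Therefore
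$$s_c\le s_0+\frac{32}{\varepsilon R(s_0)}.$$
Taking $s_0=0$ gives the lower bound on $p$. The inequality also shows that $R(s)<\infty$ for every $s<s_c$.

Finally, consider the standard system on $U$ at such a level $s$. Comparing it with growing boxes by Lemma 3.2 gives $E_x|\xi|\le R(s)$. Then (1) gives $\max_xD_x(s)\le e^{sR(s)}$. Since $|\xi|\le(2d+1)T$, equation (2) shows that on $[0,s]$ the quantity $\max_xE_xT^2$ grows at relative rate at most $2(2d+1)e^{sR(s)}+R(s)$. None of these bounds depends on $U$. ■
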